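# Nested Sparse Linear Encoders via Added Noise: Relative Error at Every Rank and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse linear encoder replaces the principal components of a data matrix by features that depend on few variables. For one target rank $k$, it is known that $\Theta(k/\varepsilon)$ variables are necessary and sufficient to come within a factor $1+\varepsilon$ of the reconstruction error of PCA. Principal components are also nested: every prefix is optimal for its length. Magdon-Ismail and Boutsidis obtained nested sparse encoders with an additive error and left relative error open. We show that relative error is attainable, at a logarithmic price. A polynomial-time algorithm produces $R$ features such that, for all $k\le R$ simultaneously, the first $k$ are $(1+\varepsilon)$-optimal and use $O(M(k+\log M))$ variables in total, where $M=\Theta(\varepsilon^{-1}\log R)$. Conversely, $\Omega(Mk)$ variables are necessary whenever $k/\varepsilon\le R^{0.99}$. The construction deliberately adds sparse noise to the early features, which allows later features to repair their errors. Both bounds also apply to nested Nyström features of kernel matrices.

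## 1 Introduction

Principal component analysis (PCA) is the standard way to construct linear features from data. A principal component typically involves every variable, so it is expensive to measure and hard to interpret. This has motivated a large literature on sparse alternatives [1, 2, 3].

Let $X\in\mathbb R^{n\times d}$ hold $n$ observations of $d$ variables. A linear encoder is a matrix $H=[h_1,\dots,h_R]\in\mathbb R^{d\times R}$, and its features are the columns of $XH$. Its loss is the error of the best linear decoder:
$$
\ell(H)=\min_G\|X-XHG\|_F^2 .
$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $X^TX$. The smallest loss with $k$ features is $\Delta_k=\sum_{i>k}\lambda_i$, attained by PCA. We measure sparsity by $\nu(H)$, the number of nonzero rows of $H$. This is the number of variables that must be observed to evaluate the features. Magdon-Ismail and Boutsidis [3] showed that $k$ features with $\nu(H)=O(k/\varepsilon)$ achieve loss $(1+\varepsilon)\Delta_k$, and that this order is optimal.

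Their encoder is tied to one value of $k$, whereas PCA lets the user choose the dimension afterwards by keeping a prefix. The same property is the goal of ordered and Matryoshka representations [4, 5]. Write $H_k=[h_1,\dots,h_k]$. We call $H$ **$\varepsilon$-nested** if
$$
\ell(H_k)\le(1+\varepsilon)\Delta_k\qquad\text{for every }k=1,\dots,R. \tag{1}
$$
We want short prefixes to be cheap, ideally with $\nu(H_k)$ close to $k/\varepsilon$.

For this purpose, [3] gives an iterative encoder whose $j$-th column has $O(j/\varepsilon)$ nonzero entries. It satisfies
$$
\mathbb E\,\ell(H_k)\le (ek)^{\varepsilon}\Delta_k+\varepsilon k^{1+\varepsilon}(\lambda_2+\dots+\lambda_k). \tag{2}
$$
The additive term consists of leading eigenvalues and can be arbitrarily larger than $\Delta_k$. Whether the prefixes of a sparse encoder can have relative error $1+\varepsilon$ was left open there. This paper answers that question.

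### 1.1 Contributions

1. Theorem 10 shows that every matrix has an $\varepsilon$-nested encoder with $\nu(H_k)=O(M(k+\log M))$ for all $k\le R$, where $M=\Theta(\varepsilon^{-1}\log R)$. Algorithm 1 finds it in expected polynomial time. The sparsity does not depend on $n$, $d$ or the spectrum.
2. Theorem 11 gives the lower bound $\Omega(Mk)$ for $k/\varepsilon\le R^{0.99}$. In this range, once $k\ge\log M$, the optimal sparsity is $\Theta(k\varepsilon^{-1}\log R)$. Remark 12 shows that the sparsity used in (2) cannot give even a constant factor at all ranks simultaneously.
3. Theorem 4 treats the weaker requirement that each rank be accurate in expectation. It removes the additive term from (2) at the same sparsity.
4. Corollary 14 transfers the upper and lower bounds to Nyström features.

The closest earlier work is [3], which builds on column subset selection [6]. The optimal column selection bounds [6, 7] concern one target rank. Randomly pivoted Cholesky [8, 9] produces nested features, but its $(1+\varepsilon)$ guarantees use at least order $k/\varepsilon$ features to compete with rank $k$. In (1), only $k$ are allowed.

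Our proofs borrow three standard devices: squared-magnitude sampling [10], repeated truncation of large coefficients as in Kashin representations [11], and counting tight constraints as in the Beck–Fiala theorem [12].

### 1.2 Paper Organization

Section 2 fixes notation and collects three lemmas. Section 3 studies deflation and explains the obstacle to (1). Section 4 describes the new encoder, and Section 5 proves the main bounds. Section 6 treats kernel matrices, and Section 7 concludes.

## 2 Notation and Preliminaries

Fix an orthonormal eigenbasis $w_1,\dots,w_d$ of $X^TX$, ordered as the eigenvalues, and put $V_k=[w_1,\dots,w_k]$. The index $i$ refers to eigenvectors and the index $x$ to original variables. Thus $U_x$ is a row of $U$, and $w_i(x)$ is an entry of $w_i$. We set $\Delta_k=0$ for $k\ge d$.

The norm $\|\cdot\|$ is the Euclidean or spectral norm, and PSD means symmetric positive semidefinite. All projections are orthogonal. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

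The first lemma is a standard structural bound [6, 13].

**Lemma 1.** *If $C_k=V_k^TH_k$ is invertible, then*
$$
\ell(H_k)\le\Delta_k+\sum_{i>k}\lambda_i\,w_i^TH_k(C_k^TC_k)^{-1}H_k^Tw_i .
$$

*Proof.* Take $G=C_k^{-1}V_k^T$. The vector $w_i^T(I-H_kG)$ vanishes for $i\le k$. For $i>k$, its squared norm is $1+\|w_i^TH_kC_k^{-1}\|^2$. ∎

For a rapidly decaying spectrum there is a converse. The coefficients of a feature in the eigenbasis cannot grow abruptly.

**Lemma 2.** *Let $\lambda_i=\delta^i$, $\alpha\ge1$ and $0<(1+\alpha)\delta<1$. If $k<d$ and $\ell(H_k)\le\alpha\Delta_k$, then every $h$ in the span of $H_k$ satisfies*
$$
(w_{k+1}^Th)^2\le\frac{\alpha-1+\delta}{1-(1+\alpha)\delta}\,\|V_k^Th\|^2 .
$$

*Proof.* Choose a unit vector $y$ in the span of $V_{k+1}$ with $H_k^Ty=0$, and let $a=(w_{k+1}^Ty)^2$. For every $G$,
$$
1=\|y^T(I-H_kG)\|^2\le y^T(X^TX)^{-1}y\cdot\|X-XH_kG\|_F^2 .
$$
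We have $y^T(X^TX)^{-1}y\le(\delta(1-a)+a)/\lambda_{k+1}$ and $\Delta_k\le\lambda_{k+1}/(1-\delta)$. Hence $1-\delta\le\alpha(\delta(1-a)+a)$, which rearranges to
$$
(1-a)\bigl(1-(1+\alpha)\delta\bigr)\le(\alpha-1+\delta)a .
$$
In particular $a>0$. Finally, $y^Th=0$ gives $a(w_{k+1}^Th)^2\le(1-a)\|V_k^Th\|^2$. ∎

We also need a standard Gaussian estimate.

**Lemma 3.** *Let $B$ be PSD and let $\Gamma\in\mathbb R^{d\times b}$ have independent standard Gaussian entries. With probability at least $1-e^{-b}$,*
$$
\|\Gamma^TB\Gamma-(\operatorname{tr}B)I\|\le\tfrac12\operatorname{tr}B+48b\|B\| .
$$

*Proof.* For a standard Gaussian vector $g$, the Laurent–Massart inequality [14] gives $|g^TBg-\operatorname{tr}B|\le2\|B\|_F\sqrt u+2\|B\|u$ with probability at least $1-2e^{-u}$. Apply it with $u=4b$ on a $1/4$-net of the unit sphere of size at most $9^b$. The norm is then at most $8\sqrt{b\|B\|\operatorname{tr}B}+16b\|B\|$, which implies the claim. ∎

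## 3 Sparse Encoders by Deflation

The usual way to obtain ordered sparse features is deflation [2, 3]. Starting from $X^{(0)}=X$, one chooses a sparse vector $h_j$ for the residual $X^{(j-1)}$. The next residual $X^{(j)}$ is obtained by projecting the columns of $X$ away from the span of $XH_j$.

Consider the following choice. Let $w$ be a top right singular vector of $X^{(j-1)}$. Draw $r_j$ independent indices $x$ with probabilities $w(x)^2$, and let $h_j$ be the average of the vectors $e_x/w(x)$.

**Theorem 4 (No additive error in expectation).** *For every $k$, this encoder satisfies*
$$
\mathbb E\,\ell(H_k)\le\Delta_k\prod_{j\le k}(1+1/r_j).
$$
*The factor is at most $(ek)^\varepsilon$ for $r_j=\lceil j/\varepsilon\rceil$. It is at most $1+\varepsilon$ for suitable $r_j=O(\varepsilon^{-1}j\log^2(j+1))$.*

*Proof.* Consider the first step, and write $h=h_1$. We have $w^Th=1$ and $\mathbb E\,hh^T\preceq ww^T+I/r_1$. Let $X_k=XV_kV_k^T$, with $w_1=w$. Then
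$$
X=Xhw^T+X_k(I-hw^T)+(X-X_k)(I-hw^T).
$$
Deflation removes the first term. The second has rank at most $k-1$, because $w^T(I-hw^T)=0$. Since $(X-X_k)w=0$, the third has squared Frobenius norm $\Delta_k+\|(X-X_k)h\|^2$. Therefore
$$
\mathbb E\,\Delta_{k-1}(X^{(1)})\le(1+1/r_1)\Delta_k(X).
$$
Apply this inequality conditionally at each step, and use $\ell(H_k)=\Delta_0(X^{(k)})$. ∎

Theorem 4 does not say that any one outcome is accurate at all ranks. Deducing (1) from Markov's inequality and a union bound costs a factor $R$ in sparsity. The next example shows what can go wrong and suggests a remedy.

**Example 5.** Let $\lambda_i=\delta^i$ with $\delta\to0$, let $k=10^4+1$, and take $h_1=w_1+w_{k+1}$. This feature is asymptotically optimal at rank one. By Lemma 2, however, the loss at rank $k$ is at least $(2-o(1))\Delta_k$, whatever the later features are.

Now add $0.1(w_2+\dots+w_k)$ to $h_1$. Each squared coefficient after the first is then at most $0.01$ times the sum of its predecessors. The obstruction falls from $2$ to $1.01$.

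Sparsity can force large isolated coefficients. Our remedy is to precede them with many small ones.

## 4 Nested Encoders via Interpolation and Added Noise

Let $R\ge2$ and $0<\varepsilon\le1$. Let $M$ be the least power of $4$ above $C\varepsilon^{-1}\ln R$, where $C$ is a sufficiently large absolute constant. Put $T=\lceil\log_4R\rceil$. For the levels $t=0,\dots,T$, define
$$
b_t=4^t\lceil10\ln M\rceil,\qquad m_t=Mb_t,\qquad \varphi_t(i)=\max\{1,i/m_t\}.
$$
Level $t$ supplies the columns $h_j$ with $b_{t-1}<j\le b_t$, where $b_{-1}=0$.

Put $\bar d=m_T$. Increasing $C$ makes $(T+\ln\bar d)/M$ smaller than any prescribed constant. We may assume $d\ge\bar d$ by appending zero columns to $X$ and deleting the corresponding rows of $H$ at the end.

Fix a level, and write $b=b_t$ and $m=m_t$. A **specification** with parameter $\kappa\in[1,M]$ consists of

- tolerances $\tau_i\ge1/M$ for $b<i\le\bar d$, with $\sum_i1/\tau_i\le\kappa Mm$;
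- weights $f_i\ge0$ for $b<i\le d$.

A matrix $Y$ **meets** the specification if
$$
\nu(Y)\lesssim\kappa m,\qquad \|w_i^TY\|^2\lesssim\kappa\tau_i\ \ (b<i\le\bar d),\qquad \sum_if_i\|w_i^TY\|^2\lesssim\frac1M\sum_if_i. \tag{3}
$$
The implied constants do not depend on $\kappa$. We use the matrices $D=\sum_iw_iw_i^T/\tau_i$ and $F=\sum_if_iw_iw_i^T$. Note that $w_i(x)^2\le\tau_iD_{xx}$.

### 4.1 Sparse Interpolation

The first ingredient lets us prescribe the leading $b$ coefficients of a feature exactly.

**Lemma 6.** *Every specification is met by a matrix $A\in\mathbb R^{d\times b}$ with $V_b^TA=I$.*

*Proof.* **A tail bound.** Let $Z=\sum_xZ_x$ be a sum of independent centered vectors with $\|Z_x\|^2\le\beta$ and $\sum_x\mathbb E\|Z_x\|^2\le v$. Put
$$
S=\sum_x\|Z_x\|^2,\qquad S_1=\sum_{x\ne y}\|Z_x\|^2\|Z_y\|^2,\qquad S_2=\sum_{x\ne y}\langle Z_x,Z_y\rangle .
$$
Then $\|Z\|^2=S+S_2$ and $S(S-\beta)\le S_1$. Also $\mathbb ES_1\le v^2$ and $\mathbb ES_2^2\le2v^2$. Hence $\mathbb E(\|Z\|^2-\beta)_+^2\le2\mathbb ES_1+2\mathbb ES_2^2\le6v^2$. For $\theta\ge2$ it follows that
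$$
\mathbb E\bigl[\|Z\|^2\,\mathbf 1\{\|Z\|^2>\theta\beta\}\bigr]\le\frac{24v^2}{\theta\beta}. \tag{4}
$$

**One round.** Let $U\in\mathbb R^{d\times b}$ have $\rho=\|U\|_F>0$, and let $\mu\ge128b$. Set
$$
p_x=\min\Bigl\{1,\ \frac{\mu\|U_x\|^2}{\rho^2}+\frac{\mu\|U_x\|\sqrt{D_{xx}}}{\rho\sqrt{\kappa Mm}}\Bigr\}.
$$
By Cauchy–Schwarz, $\sum_xp_x\le2\mu$. Independently for each $x$, let $Y_x=U_x/p_x$ with probability $p_x$, and let $Y_x=0$ otherwise. The rows of $\Xi=Y-U$ are independent and centered, and they vanish when $p_x\in\{0,1\}$. Thus
$$
\mathbb E\|\Xi_x\|^2\le\frac{\rho^2}{\mu},\qquad w_i(x)^2\|\Xi_x\|^2\le\beta_i:=\frac{\kappa Mm\rho^2\tau_i}{\mu^2}.
$$
In particular $\mathbb E\|w_i^T\Xi\|^2\le\rho^2/\mu$ for every $i$.

Call $i\in(b,\bar d]$ heavy if $\|w_i^T\Xi\|^2>3072\beta_i$. Let $\Pi$ project onto the span of $V_b$ and the heavy $w_i$. Put $U'=-\Pi\Xi$ and $E=(I-\Pi)\Xi$, so that $Y=U-U'+E$. By (4),
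$$
\mathbb E\|U'\|_F^2\le\frac{b\rho^2}{\mu}+\frac{\rho^2}{128\kappa Mm}\sum_i\frac1{\tau_i}\le\frac{\rho^2}{64}.
$$
By Markov's inequality, with probability at least $1/4$ we have all of
$$
\|U'\|_F\le\rho/4,\qquad \nu(Y)\le8\mu,\qquad \operatorname{tr}(E^TFE)\le4\rho^2\operatorname{tr}F/\mu .
$$
Resample until this happens. By construction, $V_b^TE=0$ and $\|w_i^TE\|^2\le3072\beta_i$.

**Iteration.** Start with $U^{(0)}=V_b$. In round $l$, use $\mu=2^{-l}m+128b$ and set $U^{(l+1)}=U'$. Then $\|U^{(l)}\|_F\le4^{-l}\sqrt b$. Since $Mb=m$,
$$
\|w_i^TE^{(l)}\|^2\lesssim4^{-l}\kappa\tau_i,\qquad \operatorname{tr}(E^{(l)T}FE^{(l)})\lesssim8^{-l}\operatorname{tr}F/M .
$$
Stop when the remainder $U^*$ has $\|U^*\|_F^2\le1/M$, which takes $O(\log m)$ rounds. The sum of the sampled matrices is
$$
\bar Y=V_b-U^*+\sum_lE^{(l)} .
$$
It has $O(m+b\log m)=O(m)$ nonzero rows. It meets (3) by the triangle inequality and $\tau_i\ge1/M$. Since $\|V_b^T\bar Y-I\|\le1/2$, we can take $A=\bar Y(V_b^T\bar Y)^{-1}$. ∎

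### 4.2 Sparse Noise

The second ingredient imitates a dense Gaussian matrix with entries of variance $1/m$. Besides the upper bounds (3), it satisfies lower bounds on prescribed subspaces.

**Lemma 7.** *Let $B$ be PSD with $\operatorname{tr}B\le3b$. Let $P_s$ be at most $T$ projections whose ranks $d_s$ satisfy $\sum_s1/d_s\le4/m$. Every specification is met by a matrix $N\in\mathbb R^{d\times b}$ such that*
$$
\|N^TBN\|\lesssim\frac1M,\qquad N^TP_sN\succeq\frac{d_s}{32m}I\quad\text{for all }s. \tag{5}
$$

*Proof.* We first choose a sparse vector $q\ge0$ of variances, and write $Q=\operatorname{diag}(q)$.

**Oversampling.** Put $\zeta=10^{-5}$, $\Lambda=100\ln\bar d$ and
$$
\pi_x=\min\Bigl\{1,\ \frac{D_{xx}}M+\frac b\zeta\sum_s\frac{(P_s)_{xx}}{d_s}\Bigr\},\qquad p_x=\min\{1,\Lambda\pi_x\}.
$$
Then $\sum_x\pi_x\le\kappa m+bT/\zeta\lesssim\kappa m$. Independently, let $q_x^0=1/p_x$ with probability $p_x$, and let $q^0_x=0$ otherwise. Define
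$$
\Psi(q,q')=\sum_sd_s^{-2}\sum_{x\ne y}q_xq'_y(P_s)_{xy}^2 .
$$
We claim that, with probability at least $1/4$, the vector $q=q^0$ satisfies
$$
w_i^TQw_i\le2M\tau_i,\qquad d_s/2\le\operatorname{tr}(QP_s)\le2d_s \tag{6}
$$
for all $i\in(b,\bar d]$ and all $s$, as well as
$$
\operatorname{tr}(QS)\le10\operatorname{tr}S\ \ (S=D,F,B),\qquad \sum_x\pi_xq_x\le10\sum_x\pi_x,\qquad \Psi(q,q^0)\le\frac{40}m. \tag{7}
$$
The two sums in (6) have means $1\le M\tau_i$ and $d_s$. Their nonconstant terms are at most $M\tau_i/\Lambda$ and $d_s/\Lambda$. Bernstein's inequality and a union bound give (6) with probability at least $3/4$. Each of the five bounds in (7) fails with probability at most $1/10$, by Markov's inequality and $\mathbb E\Psi(q^0,q^0)\le\sum_s1/d_s$. This proves the claim.

**Rounding.** Fix such a $q^0$. Conditions (6) and (7) are now linear in $q$. Intersect them with the box $0\le q_x\le1/\pi_x$ on the support of $q^0$, keeping all other coordinates zero. This polytope contains $q^0$. Let $q$ be one of its vertices.

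At most $5\kappa m$ of the first constraints in (6) are tight, because each tight one contributes $2M$ to $\operatorname{tr}(QD)\le10\kappa Mm$. Hence at most $5\kappa m+T+5$ coordinates lie strictly between their bounds. At most $\sum_x\pi_xq_x\lesssim\kappa m$ coordinates equal their upper bound. So $q$ has $O(\kappa m)$ nonzero entries.

The box constraint gives $q_x(P_s)_{xx}\le\max\{1,\zeta d_s/b\}=\zeta d_s/b$, since $d_s\ge Mb/4$. It also gives $q\le\Lambda q^0$, so $\Psi(q,q)\le40\Lambda/m\le\zeta/b$. Adding the diagonal and off-diagonal entries,
$$
\|Q^{1/2}P_sQ^{1/2}\|_F^2\le3\zeta d_s^2/b. \tag{8}
$$

**Gaussian entries.** Let $J$ project away from the top $b$ eigenvectors of $Q^{1/2}BQ^{1/2}$. Set $N=m^{-1/2}Q^{1/2}J\Gamma$, with $\Gamma$ as in Lemma 3. Its nonzero rows lie in the support of $q$. The matrix $JQ^{1/2}BQ^{1/2}J$ has trace at most $30b$ and norm at most $30$. Lemma 3 therefore gives the first bound in (5).

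By (6) and (8), the matrix $JQ^{1/2}P_sQ^{1/2}J$ has trace at least $d_s/2-\sqrt{3\zeta}\,d_s\ge d_s/4$. By (8), its eigenvalues above $24\zeta d_s/b$ sum to at most $d_s/8$. Replace those eigenvalues by zero and apply Lemma 3. This gives
$$
mN^TP_sN\succeq(1/16-1152\zeta)\,d_sI\succeq(d_s/32)I .
$$
These applications of Lemma 3 fail with total probability at most $(T+1)e^{-b}$.

It remains to check (3). Put $y_i=w_i^TQw_i/(2M\tau_i)$, so that $y_i\le1$ and $\sum_iy_i\le5\kappa m$. The variable $\|w_i^TN\|^2$ is stochastically at most $(2\tau_iy_i/b)\chi_b^2$. Since $\mathbb Ee^{\chi_b^2/4}=2^{b/2}$,
$$
\Pr\{\|w_i^TN\|^2>16\tau_i\}\le e^{-b/y_i}\le y_ie^{-b}.
$$
As $b\ge10\ln M$, the failure probabilities so far sum to less than $1/4$. Finally, $\mathbb E\operatorname{tr}(N^TFN)\le10\operatorname{tr}F/M$, and Markov's inequality gives the last bound in (3) with probability at least $3/4$. ∎

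### 4.3 Combining the Levels

A level may use its whole tolerance at some eigenvectors. We must prevent many levels from doing so at the same one.

**Lemma 8.** *Suppose that $Y_0,\dots,Y_T$ are constructed in order, and that each meets a specification of our choice for its level. The specifications can be chosen, with $\kappa$ an absolute constant, so that $\nu(Y_t)\lesssim m_t$ and*
$$
\sum_{t:\,b_t<i}\frac{\|w_i^TY_t\|^2}{\varphi_t(i)}\lesssim\frac TM\qquad(i\le\bar d), \tag{9}
$$
$$
\sum_{i>4^um_t}\lambda_i\|w_i^TY_t\|^2\lesssim\frac{4^u}M\,\Delta_{4^um_t}\qquad(0\le t\le T,\ \ u=0,1,\dots). \tag{10}
$$

*Proof.* At level $t$, use the weights
$$
f_i=\frac{\mathbf 1\{i\le\bar d\}}{Tm_t\varphi_t(i)}+\sum_{u\ge0}\frac{\lambda_i\mathbf 1\{i>4^um_t\}}{4^u\Delta_{4^um_t}},
$$
omitting terms with zero denominator. Since $\ln(\bar d/m_t)\le T\ln4$, we have $\sum_if_i\lesssim1$. The last bound in (3) then gives (10), and also
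$$
\sum_{b_t<i\le\bar d}\|w_i^TY_t\|^2/\varphi_t(i)\lesssim Tb_t. \tag{11}
$$

Call $i$ saturated at level $t$ if the earlier levels contribute more than $T/M$ to the sum in (9). By (11) and the geomet growth of $b_t$, there are $O(m_t)$ saturated indices. This constant does not depend on $\kappa$.

Set $\tau_i=1/M$ if $i$ is saturated or $i\le m_t$. Otherwise set $\tau_i=(T/M)\varphi_t(i)$. Then $\sum_i1/\tau_i\lesssim Mm_t$, which determines $\kappa$. Each term of (9) is $O(T/M)$, and each term after saturation is $O(1/M)$. This proves (9). ∎

> **Algorithm 1: Nested sparse encoder**
>
> **Input:** matrix $X$, number of features $R$, accuracy $\varepsilon$.
> **Output:** encoder $H\in\mathbb R^{d\times R}$.
>
> 1. Construct $A_0,\dots,A_T$ by Lemma 6, with the specifications of Lemma 8.
> 2. Construct $N_0,\dots,N_T$ by Lemma 7, with a second application of Lemma 8. Keep $b_t-b_{t-1}$ columns of $N_t$. The other inputs at level $t$ are as follows.
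>    - For $t<s\le T$, let $P_{s,t}$ project onto the vectors in $\operatorname{span}\{w_i:b_{s-1}<i\le b_s\}$ that are orthogonal to all columns of $A_0,\dots,A_{s-1}$ and $N_0,\dots,N_{t-1}$. Pass those with $b_s\ge m_t$ to Lemma 7.
>    - Put $O_{s,t}=P_{s,0}-P_{s,t}$, and use $B=V_{b_t}V_{b_t}^T+\sum_{t<s\le T}O_{s,t}/(s-t)^2$.
> 3. For $j=1,\dots,R$, let $t$ be the level of $j$, and let $g_j$ be the corresponding column of $N_t$. Choose a unit vector $z_j\in\mathbb R^{b_t}$ supported on the first $j$ coordinates and orthogonal to $V_{b_t}^Th_1,\dots,V_{b_t}^Th_{j-1}$. Set
> $$h_j=g_j+A_t\bigl(z_j-V_{b_t}^Tg_j\bigr).$$

The hypotheses of Lemma 7 hold in Step 2. Indeed,
$$
\operatorname{rank}P_{s,t}\ge\bigl(\tfrac34-\tfrac13-\tfrac1{16}\bigr)b_s\ge b_s/3,
$$
so the reciprocal ranks passed to the lemma sum to at most $4/m_t$. Each $O_{s,t}$ is a projection of rank at most $b_{t-1}$, so $\operatorname{tr}B\le3b_t$. Discarding columns preserves (3) and (5). The vector $z_j$ exists because it is subject to $j-1$ linear conditions in dimension $j$.

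Each random step succeeds with constant probability, and success can be checked. All other steps are linear algebra, including the move from $q^0$ to a vertex. The algorithm therefore uses an expected polynomial number of arithmetic operations and eigendecompositions.

## 5 Main Theoretical Results

By Lemma 1, the error of a feature is divided by the Gram matrix $C_k^TC_k$. We first show that the added noise makes this matrix large on the early features.

**Lemma 9.** *Let $H$ be the output of Algorithm 1, and let $k\le R$. Split $a\in\mathbb R^k$ into its parts $a_t$ on the levels. Then*
$$
\|C_ka\|^2\gtrsim\sum_t\varphi_t(k)\|a_t\|^2 .
$$

*Proof.* Let $L_k$ be the strictly lower triangular part of $C_k$. Step 3 gives $V_{b_t}^Th_j=z_j$. Hence the last column of $C_k$ is a unit vector orthogonal to the other columns. If $c^T$ is the last row of those other columns, then
$$
C_k^TC_k=(C_{k-1}^TC_{k-1}+cc^T)\oplus1 .
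$$
By induction,
$$
C_k^TC_k=I+L_k^TL_k. \tag{12}
$$
This proves the lemma for $k\le b_1$, where every $\varphi_t(k)$ equals $1$.

Otherwise choose $s\ge1$ with $b_s<k\le b_{s+1}$, and consider the rows of $L_k$ indexed by $(b_{s-1},b_s]$. They vanish on the levels $t\ge s$, and they agree with $C_k$ on the levels $t<s$. Since $P_{s,0}A_t=0$ for $t<s$,
$$
\|L_ka\|^2\ge\Bigl\|\sum_{t<s}P_{s,0}N_ta_t\Bigr\|^2
\ge\frac12\Bigl\|\sum_{t<s}P_{s,t}N_ta_t\Bigr\|^2-\Bigl\|\sum_{t<s}O_{s,t}N_ta_t\Bigr\|^2. \tag{13}
$$
The vectors $P_{s,t}N_ta_t$ are mutually orthogonal, because $P_{s,t'}P_{s,t}N_t=P_{s,t'}N_t=0$ for $t<t'$.

Put $S=\sum_t\varphi_t(b_s)\|a_t\|^2$. If $b_s\ge m_t$, then (5) gives $\|P_{s,t}N_ta_t\|^2\ge\varphi_t(b_s)\|a_t\|^2/96$. On the other levels $\varphi_t(b_s)=1$. Thus $\|a\|^2$ plus the positive term in (13) is at least $S/192$.

For the negative term, (5) gives $\|O_{s,t}N_t\|^2\lesssim(s-t)^2/M$. By Cauchy–Schwarz,
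$$
\Bigl\|\sum_{t<s}O_{s,t}N_ta_t\Bigr\|^2\lesssim S\sum_{u\ge1}\frac{u^2}{\max\{M,4^u\}}\le\frac S{\sqrt M}\sum_{u\ge1}\frac{u^2}{2^u}=\frac{6S}{\sqrt M}.
$$
As $M$ is large, (12) yields $\|C_ka\|^2\ge S/384$. Finally, $\varphi_t(k)\le4\varphi_t(b_s)$. ∎

**Theorem 10 (Relative error at every rank).** *For every $X$, every $R\ge2$ and every $\varepsilon\in(0,1]$, Algorithm 1 returns an $\varepsilon$-nested encoder with*
$$
\nu(H_k)\lesssim M(k+\ln M)\quad\text{for all }k\le R,\qquad M=\Theta(\varepsilon^{-1}\ln R).
$$

*Proof.* If $k$ belongs to level $t$, then $\nu(H_k)\lesssim m_0+\dots+m_t\lesssim Mb_t$. Since $b_t\le\max\{b_0,4k\}$, the sparsity bound follows.

For the loss, fix $k$ and put $e_{t,i}=\|w_i^TA_t\|^2+\|w_i^TN_t\|^2$. Consider the level-$t$ part of $w_i^TH_k$, where $i>k$. It vanishes if $i\le b_t$, because $z_j$ is supported on the first $j$ coordinates. Otherwise its squared norm is $O(e_{t,i})$. Indeed, the vectors $z_j$ of one level are orthonormal, and $\|V_{b_t}^TN_t\|\le1$ by (5). Lemmas 1 and 9 therefore give
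$$
\ell(H_k)-\Delta_k\lesssim\sum_t\ \sum_{i>\max\{k,b_t\}}\frac{\lambda_ie_{t,i}}{\varphi_t(k)}. \tag{14}
$$

Let $k_t$ be the least number of the form $4^um_t$, with $u\ge0$, that is at least $k$. Then $k_t\le\bar d$ and $4^u=\varphi_t(k_t)\le4\varphi_t(k)$. Split the inner sum at $k_t$.

For $i\le k_t$, we have $1/\varphi_t(k)\le4/\varphi_t(i)$. By (9), these terms total $O(T/M)\Delta_k$ over all levels. By (10), the terms with $i>k_t$ contribute $O(\Delta_{k_t}/M)=O(\Delta_k/M)$ for each level. Thus the right side of (14) is $O(T/M)\Delta_k$, and the choice of $M$ gives (1). ∎

Next we show that the factor $\ln R$ cannot be removed by any algorithm.

**Theorem 11 (Nesting costs a logarithm).** *Let $0<\varepsilon\le1/4$ and $1\le k\le R/2$. There is a matrix $X$ for which every $\varepsilon$-nested encoder with $R$ features satisfies*
$$
\nu(H_k)\ge\frac k{18\varepsilon}\ln\frac R{2\nu(H_k)} .
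$$
*In particular, if $\gamma>0$ and $k/\varepsilon\le R^{1-\gamma}$, then $\nu(H_k)\ge\gamma k\ln R/(36\varepsilon)$.*

*Proof.* **The matrix.** Choose $d\in(R/2,R]$ such that $d/k$ is a power of two. Identify the variables with the leaves of $k$ complete binary trees of equal size. Let $w_1,\dots,w_k$ be the normalized indicators of the trees.

Each internal node has a Haar vector: the normalized difference between the indicators of its left and right subtrees. List these vectors as $w_{k+1},\dots,w_d$, tree by tree, in depth-first preorder. Set
$$
X=\sum_i\delta^{i/2}w_iw_i^T,\qquad\delta=\varepsilon/4 .
$$

Let $H$ be $\varepsilon$-nested and put $\nu=\nu(H_k)$. The matrix $H_k$ has rank $k$, since $\Delta_{k-1}\ge\Delta_k/\delta>(1+\varepsilon)\Delta_k$. Let $U$ be an orthonormal basis of its span, which has the same nonzero rows. Define
$$
c_i=U^Tw_i,\qquad G_j=\sum_{i\le j}c_ic_i^T .
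$$
For $j\ge k$, the span of $U$ lies in that of $H_j$. Lemma 2 with $\alpha=1+\varepsilon$ gives
$$
c_{j+1}c_{j+1}^T\preceq2\varepsilon G_j\qquad(k\le j<d). \tag{15}
$$
Since $G_d=I$, this also shows that $G_k$ is invertible.

**The determinant must grow.** Suppose that $H_k$ uses $\nu_a$ leaves of tree $a$. Then $\|c_a\|^2\le k\nu_a/d$. Hadamard's inequality and the AM–GM inequality give
$$
\det G_k\le\prod_{a\le k}\frac{k\nu_a}d\le\Bigl(\frac\nu d\Bigr)^k. \tag{16}
$$

**It has few opportunities to grow.** A node with no used leaf below it has $c_i=0$. Fewer than $\nu$ nodes have used leaves below both children. By (15), each of these branching nodes multiplies the determinant by at most $1+2\varepsilon$.

The remaining internal nodes have used leaves below exactly one child. They form at most $2\nu$ maximal chains, since each chain ends just above a branching node or a used leaf. In preorder, only nodes with $c_i=0$ occur between consecutive members of a chain.

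All nodes of a chain have the same used leaves below them. Their vectors $c_i$ are therefore parallel, and the squared norm doubles at each step. Let $c$ be the last of these vectors, and let $G$ be the Gram matrix before the chain. The earlier members contribute at most $cc^T$ in total. By (15),
$$
cc^T\preceq2\varepsilon(G+cc^T),\qquad\text{so}\qquad cc^T\preceq4\varepsilon G .
$$
The whole chain is a rank-one update of size at most $2cc^T$. It multiplies the determinant by at most $1+8\varepsilon$.

Combining these bounds with (16),
$$
(d/\nu)^k\le\frac{\det G_d}{\det G_k}\le(1+2\varepsilon)^\nu(1+8\varepsilon)^{2\nu}\le e^{18\varepsilon\nu}.
$$
This proves the first claim, and it gives the second when $\nu\le R^{1-\gamma/2}/2$. Otherwise $\nu\ge(k/\varepsilon)R^{\gamma/2}/2\ge\gamma k\ln R/(4\varepsilon)$. ∎

**Remark 12.** If $h_1$ has at most $r$ nonzero entries for a fixed $r$, then the worst approximation factor over the ranks can be polynomial in $R$.

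To see this, let $g$ be the power of two in $[2r,4r)$. Let $d$ be the largest multiple of $g$ not exceeding $R$, and split the variables into groups of size $g$. Order an orthonormal basis as follows: the constant vector, the Haar vectors within the groups, and any completion. Take $\lambda_i=(4\alpha)^{-i}$ with $\alpha\ge1$.

Suppose that $\ell(H_k)\le\alpha\Delta_k$ for all $k$. Then $h_1\ne0$. Its first coefficient carries at most an $r/d$ fraction of $\|h_1\|^2$. Its Haar coefficients carry at least half, and at most $r\log_2g$ of them are nonzero. By Lemma 2, each multiplies the running sum of squares by at most $2\alpha$. Hence
$$
\alpha\ge\tfrac12\bigl(d/(2r)\bigr)^{1/(r\log_2(4r))}.
$$
This holds even if all later features are dense.

**Remark 13.** Theorems 10 and 11 match up to constants for $\ln M\le k\le\varepsilon R^{1-\gamma}$, with $\gamma$ fixed and $\varepsilon\le1/4$. For smaller $k$, they differ by a factor $O(\ln M)$, which is $O(\log\log R)$ for fixed $\varepsilon$. We do not close this gap, and we do not claim tightness for $k$ near $R$.

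## 6 Extension to Nyström Features

Let $K$ be the PSD kernel matrix of points $x_1,\dots,x_n$ under a kernel $\mathcal K$. A vector $h\in\mathbb R^n$ defines the feature $\psi_h(\cdot)=\sum_lh(l)\mathcal K(x_l,\cdot)$. Its landmarks are the points in the support of $h$. Thus $\nu(H_k)$ is the number of kernel evaluations needed to compute the first $k$ features of a new point. The corresponding Nyström approximation is
$$
K\langle H_k\rangle=KH_k(H_k^TKH_k)^\dagger H_k^TK .
$$

**Corollary 14.** *For every PSD matrix $K$, there is an $H$ with $\nu(H_k)\lesssim M(k+\ln M)$ such that, in the trace norm,*
$$
\|K-K\langle H_k\rangle\|_*\le(1+\varepsilon)\min_{\operatorname{rank}K'\le k}\|K-K'\|_*\qquad\text{for all }k\le R .
$$
*For some kernel matrices, every $H$ with this accuracy obeys the lower bound of Theorem 11.*

*Proof.* We use the projection identity from the trace-norm analysis of fixed-rank Nyström approximation [15, 16]. If $\Pi$ projects onto the span of $K^{1/2}H_k$, then
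$$
K-K\langle H_k\rangle=K^{1/2}(I-\Pi)K^{1/2}.
$$
This matrix is PSD, so its trace norm is $\|(I-\Pi)K^{1/2}\|_F^2$. That is $\ell(H_k)$ for $X=K^{1/2}$. Apply Theorems 10 and 11. ∎

## 7 Conclusion

A single sequence of sparse features can be within a factor $1+\varepsilon$ of PCA at every rank. Over the range in Remark 13, serving all ranks up to $R$ raises the number of variables needed by the first $k$ features from $\Theta(k/\varepsilon)$ to $\Theta(k\varepsilon^{-1}\log R)$. The dependence on $R$ comes from requiring one encoder to succeed at all ranks together: if each rank need only be accurate in expectation, Theorem 4 gives relative error with sparsity independent of $R$.
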